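# Invariant co-ordinate selection without blind spots

Claude

*Autonomous unpublished manuscript*

**Summary.** Invariant co-ordinate selection recovers Fisher's linear discriminant subspace from an unlabelled mixture of elliptical distributions with a common shape matrix, provided that the roots of one scatter matrix relative to the other do not coincide in an unfortunate way. We determine when this proviso can be removed. Let $p$ be the dimension of the data and $q$ the dimension that is spanned by the group centres. We construct one explicit pair of scatter functionals such that, for every finite mixture of this kind with $q\le p-2$, exactly $q$ roots exceed 1, the other roots equal 1, and the first $q$ eigenvectors span Fisher's subspace. The number of groups, their proportions, their separation and their radial distributions are arbitrary. The pair is weakly continuous and requires no moments. For such mixtures with densities, in fixed dimension, it gives a consistent estimate of $q$ and a root-$n$ consistent estimate of the subspace. The restriction on $q$ is sharp: when $q=p-1$, every continuous pair fails at some mixture. For $q=p-1$, a continuous pair that never fails does exist once the number of groups is bounded.

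*Keywords*: Affine invariance; Cluster analysis; Dimension reduction; Elliptical distributions; Fisher's discriminant subspace; Mixture models; Multivariate scatter; Rotational symmetry

## 1. Introduction

Two affine equivariant scatter matrices are proportional at an elliptical distribution, and the way in which they fail to be proportional elsewhere can be used to find structure in data. This is the basis of *invariant co-ordinate selection* (ICS), which diagonalizes one scatter matrix relative to another. Its main justification as a tool for clustering is theorem 4 of Tyler *et al.* (2009), which we call the *mixture theorem*, and which extends work of Caussinus and Ruiz-Gazen (1993). It concerns a finite mixture of elliptical distributions on $\Re^p$ with a common shape matrix, whose centres span an affine subspace of dimension $q$, $0<q<p$. For any two scatter functionals, some root has multiplicity at least $p-q$. If no root has a greater multiplicity, then there is a root of multiplicity $p-q$ such that the eigenvectors of the remaining roots span Fisher's linear discriminant subspace.

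The condition on the multiplicities involves the unknown distribution, and it can fail. For the covariance matrix and the matrix of fourth moments, all roots coincide at a mixture of two homoscedastic normal groups whose proportions have product $1/6$. We call a mixture at which the conclusion of the theorem fails a *blind spot* of the pair. Even away from blind spots, the theorem does not say whether the informative roots are the large ones, the small ones or some of each.

Later work has examined these questions for particular pairs or for narrower models. Peña *et al.* (2010) and Archimbaud *et al.* (2018) studied fourth-moment matrices, and Alashwali and Kent (2016) studied the role of the location estimate. For two normal groups, Radojičić *et al.* (2021) combined skewness and kurtosis within projection pursuit. When all groups are normal with one covariance matrix, the uninformative co-ordinates are independent normal noise, so that non-Gaussian component analysis (Blanchard *et al.*, 2006) and white noise matrices (Hui and Lindsay, 2010; Lindsay and Yao, 2012) apply. That structure is absent from general elliptical mixtures. The closest study is that of Becquart *et al.* (2026). They considered more than two groups, located further blind spots of the fourth-moment pair, and concluded from special cases and numerical work that failures seem to be rare. We know of no pair that has been shown to be free of blind spots in the model of the mixture theorem.

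In this paper we construct such a pair for $q\le p-2$. Its informative roots are always the largest, and its uninformative root is always 1. We also show that no continuous pair is free of blind spots for $q=p-1$, unless the number of groups is bounded, in which case such a pair exists. Together these results decide, for each $p$, each $q$ and each bound on the number of groups, whether a continuous choice of scatter functionals can make the conclusion of the mixture theorem unconditional.

Section 2 fixes notation and describes the model. Section 3 constructs the new scatter functional, and Section 4 gives the main theorem and its consequences for estimation. The case $q=p-1$ is treated in Section 5. Section 6 contains two examples, and Section 7 discusses related methods and open questions. The proofs are collected in Appendix A.

## 2. Scatter matrices and mixtures

### 2.1. Affine equivariance

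Throughout, $p\ge2$ and $F_Y$ is the distribution of $Y\in\Re^p$. A scatter functional $V$ takes positive definite values on an affine invariant set of distributions and satisfies

$$V(F_{CY+b})\propto C\,V(F_Y)\,C' \tag{1}$$

for non-singular $C$ and $b\in\Re^p$. The roots $\rho_1\ge\dots\ge\rho_p$ and eigenvectors $h_1,\dots,h_p$ of a pair $(V_1,V_2)$ solve $V_2h_j=\rho_jV_1h_j$. Under $Y\mapsto CY+b$ the roots change by a common factor, and the eigenvectors are multiplied by $(C')^{-1}$.

Our constructions start from a preliminary standardization.

*Condition 1.* On an affine invariant set $\mathcal D$ of distributions, $V_1$ satisfies (1) with equality, and $\mu$ is a location functional with $\mu(F_{CY+b})=C\mu(F_Y)+b$.

The mean and covariance matrix qualify. A choice that needs no moments is the multivariate $t_\nu$ M-functional with $\nu>1$. Its domain $\mathcal D_\nu$ consists of the distributions that give mass less than $(\nu+m)/(\nu+p)$ to each affine subspace of dimension $m<p$. We use the following facts (Kent and Tyler, 1991; Dudley *et al.*, 2009).

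(a) The set $\mathcal D_\nu$ is weakly open and contains every distribution with a density.

(b) On $\mathcal D_\nu$ the functional satisfies condition 1. It is analytic for the bounded Lipschitz norm, and hence is locally Lipschitz for that norm and weakly continuous.

(c) Its sample version is root-$n$ consistent at every member of $\mathcal D_\nu$.

### 2.2. Mixtures of elliptical distributions

By a *mixture* we mean a distribution

$$F=\sum_{j=1}^k\alpha_j\,\mathcal L(\mu_j+R_j\Gamma^{1/2}U). \tag{2}$$

Here $\mathcal L$ denotes the law of a random vector, $k$ is finite, the weights $\alpha_j$ are positive and $\Gamma$ is positive definite. The vector $U$ is uniform on the unit sphere, and the $R_j\ge0$ are independent of $U$ and are not all degenerate at 0. Components with the same centre can be merged, so we take the $\mu_j$ to be distinct. The mixtures that have densities form the model of the mixture theorem.

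Let $S=\mathrm{span}\{\mu_j-\mu_k\}$ and $q=\dim S$. Fisher's subspace is $\mathcal F=\Gamma^{-1}S$, and we call $S^\perp$ the *noise space*. Both are determined by $F$ (lemma 4 in Appendix A), and both transform in the same way as the eigenvectors.

An affine transformation brings $F$ into *canonical form*, in which $\Gamma=I$ and the centres affinely span $\Re^q\times\{0\}$. The distribution is then invariant under $\mathrm{diag}(I_q,O)$ for every orthogonal matrix $O$ of order $p-q$. As in the proof of the mixture theorem, it follows that

$$\mu(F)\in\Re^q\times\{0\},\qquad V(F)=\mathrm{diag}(V_{11},\,cI_{p-q}) \tag{3}$$

for all location and scatter functionals that are defined at $F$. For $0<q<p$, any pair therefore has $q$ *signal roots*, whose eigenvectors span $\mathcal F$, and one *noise root*, which belongs to the whole noise space.

*Definition 1.* A pair *resolves* a mixture if the noise root differs from every signal root. Otherwise the mixture is a *blind spot* of the pair.

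The noise space is the $V_1$-orthogonal complement of $\mathcal F$. Thus a pair resolves $F$ exactly when the conclusion of the mixture theorem holds at $F$.

## 3. A scatter matrix based on rotations

### 3.1. Measuring the effect of a rotation

Under condition 1, let $X=V_1^{-1/2}(Y-\mu)$, and let $\tilde X$ be an independent copy of $X$. Let $\mathcal A$ be the space of skew symmetric matrices of order $p$, with inner product $\langle A,B\rangle=\mathrm{tr}(A'B)/2$. Its dimension is $d=p(p-1)/2$, and each $A\in\mathcal A$ generates the rotations $e^{sA}$, $s\in\Re$. Define a symmetric operator $Q$ on $\mathcal A$ by

$$\langle A,QB\rangle=E\left[\gamma(X,\tilde X)\{(AX)'(B\tilde X)-(\tilde X'AX)(\tilde X'BX)\}\right], \tag{4}$$

where

$$\gamma(x,\tilde x)=\exp\{-(|x|^2+|\tilde x|^2+|x-\tilde x|^2)/2\}.$$

The integrand in (4) is bounded, so $Q$ exists for every distribution of $X$.

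*Lemma 1.* The eigenvalues of $Q$ lie in $[0,e^{-1}]$. Moreover, $QA=0$ if and only if $e^{sA}X$ has the same distribution as $X$ for all $s$.

### 3.2. From rotations to directions

To be used in ICS, the operator $Q$ must be converted into a matrix of order $p$. Let $\lambda_1\le\dots\le\lambda_d$ be its eigenvalues, with orthonormal eigenvectors $A_1,\dots,A_d\in\mathcal A$, and put

$$T_s=\sum_{i:\,\lambda_i\le s}A_i'A_i,\qquad \Phi=\int_0^\infty(I-T_s)_+\,ds. \tag{5}$$

Here $M_+$ is the symmetric matrix $M$ with its negative eigenvalues replaced by 0. The matrix $T_s$ records the directions that are moved by those rotations which change the distribution by at most $s$, as measured by $Q$. It does not depend on the choice of the $A_i$. Since $T_s=(p-1)I$ for $s\ge\lambda_d$, the integral is the finite sum

$$\Phi=\sum_{m=0}^{d-1}(\lambda_{m+1}-\lambda_m)\Big(I-\sum_{i\le m}A_i'A_i\Big)_+,\qquad\lambda_0=0.$$

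Our second scatter functional is

$$V_2=V_1^{1/2}(I+\Phi)V_1^{1/2}. \tag{6}$$

Write $P_N$ for the orthogonal projection onto a subspace $N$. When $Q\ne0$, write $\lambda_*$ for its smallest positive eigenvalue.

*Lemma 2.*

(a) The functional $V_2$ satisfies (1) with equality on $\mathcal D$, and $V_1\le V_2\le(1+e^{-1})V_1$.

(b) The map $Q\mapsto\Phi$ is Lipschitz on the non-negative definite operators, with a constant that depends only on $p$.

(c) Suppose that the null space of $Q$ is $\{A\in\mathcal A:AN^\perp=0\}$ for a subspace $N$ with $2\le\dim N<p$. Then $\Phi N=0$ and $\Phi\ge\lambda_*P_{N^\perp}$. If instead $Q$ is non-singular, then $\Phi\ge\lambda_*I$.

By part (a), $V_2$ can become singular or unbounded under contamination only if $V_1$ does. Given the standardization, its sample version requires a double sum over the observations and at most $d+1$ spectral decompositions. No search over projections is involved.

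## 4. Mixtures with at least two noise dimensions

### 4.1. Recovery of Fisher's subspace

The following theorem is our main result. The pair to which it refers does not depend on $k$, on $q$ or on any other feature of the mixture.

*Theorem 1.* Assume condition 1, define $V_2$ by (6), and let $F\in\mathcal D$ be a mixture (2). If $1\le q\le p-2$, then

$$\rho_1\ge\dots\ge\rho_q\ge1+\lambda_*>1=\rho_{q+1}=\dots=\rho_p \tag{7}$$

and

$$\mathrm{span}\{h_1,\dots,h_q\}=\mathrm{span}\{\Gamma^{-1}(\mu_j-\mu_k):j=1,\dots,k-1\}. \tag{8}$$

If $q=0$, all roots equal 1. If $q\ge p-1$, all roots exceed 1.

With the $t_\nu$ functional, theorem 1 applies to every mixture with a density, however long its tails may be. For $q\le p-2$ it removes the condition on multiplicities, identifies $q$, and tells us which co-ordinates to keep. For $q\ge p-1$ the rule of keeping the roots above 1 keeps all co-ordinates. Thus the rule never discards a discriminating direction.

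### 4.2. Estimation and contamination

The roots and the subspace in theorem 1 can be estimated by substituting the empirical distribution.

*Theorem 2.* Under condition 1, the functional (6) is weakly continuous wherever $(\mu,V_1)$ is. Suppose now that $(\mu,V_1)$ is the $t_\nu$ functional with $\nu>1$, and that $F\in\mathcal D_\nu$ is a fixed mixture with $1\le q\le p-2$.

(a) Compute $\hat\rho_j$ and $\hat h_j$ from $n$ independent observations from $F$. Let $\hat q$ be the number of roots that exceed $1+c_n$, where $c_n\to0$ and $n^{1/2}c_n\to\infty$, and let $\hat{\mathcal F}=\mathrm{span}\{\hat h_1,\dots,\hat h_{\hat q}\}$. Then
$$\Pr(\hat q=q)\to1,\qquad\|P_{\hat{\mathcal F}}-P_{\mathcal F}\|=O_P(n^{-1/2}).$$

(b) There are $\varepsilon_0>0$ and $c<\infty$, depending on $F$ and $\nu$, with the following property. For $\varepsilon\le\varepsilon_0$ and every distribution $H$, replacing $F$ by $(1-\varepsilon)F+\varepsilon H$ changes each root, and the projection onto the span of the first $q$ eigenvectors, by at most $c\varepsilon$.

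## 5. Mixtures with one noise dimension

When $q=p-1$, the noise space carries a reflection but no continuous family of rotations. One might suspect that a different construction would cover this case. The next theorem shows that none does, subject to a weak continuity requirement.

Let $\mathcal M$ be the class of mixtures with $q=p-1$ that have a density and bounded support.

*Condition 2.* The scatter functional $V$ is defined on $\mathcal M$. Whenever $F_n,F\in\mathcal M$ are carried by one bounded set and $F_n\to F$ in total variation, the matrix $V/\det(V)^{1/p}$ at $F_n$ converges to its value at $F$.

Every functional that is weakly continuous on $\mathcal M$ satisfies condition 2. So do the covariance matrix and the matrix of fourth moments.

*Theorem 3.* For every $p\ge2$, every pair of scatter functionals that both satisfy condition 2 has a blind spot in $\mathcal M$.

The proof first shows that a pair without blind spots would have to place the noise root at the same end of the spectrum throughout $\mathcal M$. It then exhibits a mixture for which one of the discriminating directions is the noise direction of other mixtures that lie arbitrarily close to it. These approximating mixtures have more and more groups, and this feature of the proof is unavoidable.

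*Theorem 4.* Fix $K<\infty$, and let $(\mu,V_1)$ satisfy condition 1 and be weakly continuous on $\mathcal D$. There is a weakly continuous scatter functional $V_2^K$ on $\mathcal D$ with the following property. At every mixture in $\mathcal D$ with at most $K$ groups, whatever the value of $q$, the pair $(V_1,V_2^K)$ has exactly $q$ roots above 1, its other roots equal 1, and (8) holds.

Theorem 4 is an existence result. In contrast with (6), its proof does not supply a convenient formula. Taking the $t_\nu$ functional in theorems 1, 2 and 4, and using theorem 3, gives the following characterization.

*Corollary 1.* Let $1\le q\le p-1$ and $q+1\le K\le\infty$, where $K=\infty$ allows any finite number of groups. Consider the mixtures with densities that have at most $K$ groups and whose centres span dimension $q$. Some pair of scatter functionals, defined and weakly continuous on the distributions with densities, resolves all these mixtures if and only if $q\le p-2$ or $K<\infty$.

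## 6. Discussion and examples

### 6.1. Example 1: collinear centres

Let $q=1$ and $p\ge3$, and take $F$ in canonical form. The orthogonal complement of the null space of $Q$ is spanned by $e_1e_j'-e_je_1'$, $j=2,\dots,p$. By symmetry $Q$ acts on it as a scalar $\lambda_*$. Hence $\Phi=\lambda_*e_1e_1'$ and $\rho_1=1+\lambda_*$.

Suppose further that the groups are normal with a common covariance matrix, and standardize by the mean and covariance matrix of the mixture. Then $X_2,\dots,X_p$ are independent standard normal variables and are independent of $X_1$. Put $m_1(t)=E\{\exp(itX_1-X_1^2/2)\}$. Equation (9) in Appendix A gives

$$\rho_1-1=2^{-(3p-1)/2}\,E\left|\frac{dm_1}{dt}(G_1)+\tfrac12G_1m_1(G_1)\right|^2,\qquad G_1\sim N(0,1).$$

This vanishes only if $m_1(t)\propto\exp(-t^2/4)$, that is, only if $X_1$ is normal. In particular it is positive for two groups with $\alpha_1\alpha_2=1/6$, where the fourth-moment pair is blind.

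The factor that depends on $p$ reflects the unit bandwidth in $\gamma$. The bandwidth can be changed by multiplying $V_1$ by any positive constant, and theorem 1 continues to hold.

### 6.2. Example 2: symmetric configurations

Let $p/2<q\le p-2$ and $\Gamma=I$. Place identically shaped, equally weighted groups at the points of $\{-1,1\}^q\times\{0\}$. Invariance under sign changes and permutations makes the block $V_{11}$ in (3) proportional to $I_q$ for every scatter functional. Every pair thus has a root of multiplicity at least $q>p-q$, so the hypothesis of the mixture theorem fails for all pairs. Theorem 1 nevertheless applies, and the pair (6) returns Fisher's subspace.

## 7. Concluding remarks

### 7.1. Relationship to other methods

Several ingredients of our construction have appeared elsewhere. The block structure (3) is due to Tyler *et al.* (2009). The idea of finding continuous symmetries as the null space of an operator on generators was used for manifolds by Cahill *et al.* (2020), and more generally by Otto *et al.* (2023). Weighted integrals of characteristic functions have been used to test spherical symmetry (Henze *et al.*, 2014). Gaussian reweighting of standardized data underlies the clustering method of Brubaker and Vempala (2008).

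The additional step here is the map (5). It turns a null space of rotations into a null space of directions, continuously and without knowledge of the dimension of either. This is what allows a single scatter functional to serve for all $q\le p-2$.

### 7.2. Summary and open questions

For elliptical mixtures with a common shape and at least two noise dimensions, blind spots can be eliminated by the choice of scatter matrices. With one noise dimension and no bound on the number of groups, they are unavoidable for continuous pairs.

Our results concern a fixed dimension and a fixed mixture. The gap $\lambda_*$ is positive, but it tends to 0 as the groups merge, and we make no claim about efficiency or performance in small samples. The choice of bandwidth and of $c_n$ deserves study. It would also be useful to have an easily computed functional with the property in theorem 4.

## Appendix A: Proofs

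### A.1. Proof of lemma 1

Let $w(x)=\exp(-|x|^2/2)$ and $m(t)=E\{w(X)e^{it'X}\}$. The function $m$ is smooth. For $A\in\mathcal A$, put

$$m_A(t)=\frac{d}{ds}\,m(e^{sA'}t)\Big|_{s=0}=iE\{w(X)\,t'AX\,e^{it'X}\}.$$

Let $G\sim N_p(0,I)$. We have $E(GG'e^{iG'z})=(I-zz')e^{-|z|^2/2}$. For $z=X-\tilde X$, skew symmetry gives $z'AX=-\tilde X'AX$ and $z'B\tilde X=-\tilde X'BX$. Fubini's theorem therefore yields

$$E\{m_A(G)\overline{m_B(G)}\}=\langle A,QB\rangle. \tag{9}$$

Thus $Q$ is non-negative definite, and $QA=0$ if and only if $m_A\equiv0$.

The derivative of $m(e^{sA'}t)$ at a general $s$ is $m_A(e^{sA'}t)$. Hence $m_A\equiv0$ if and only if $m$ is invariant under all $e^{sA'}$. By uniqueness of Fourier transforms, this means that the measure $w\,dF_X$ is invariant under all $e^{sA}$. Since $w$ is positive and rotation invariant, it is equivalent to invariance of $F_X$.

Finally, let $\langle A,A\rangle=1$. The non-zero singular values of $A$ occur in pairs, so $|Ax|\le|x|$. As $\gamma(x,\tilde x)\le w(x)w(\tilde x)$, equation (4) gives

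$$\langle A,QA\rangle\le[E\{w(X)|X|\}]^2\le e^{-1}.$$

### A.2. Proof of lemma 2

Let $J_1,\dots,J_d$ be an orthonormal basis of $\mathcal A$. For an operator $\Pi$ on $\mathcal A$, put

$$\tau(\Pi)=\sum_{a,b}\langle J_a,\Pi J_b\rangle J_a'J_b.$$

The map $\tau$ is linear. If $\Pi$ is an orthogonal projection, then $\tau(\Pi)$ is the sum of $A'A$ over any orthonormal basis of its range. Thus $T_s=\tau(\Pi_s)$, where $\Pi_s$ is the spectral projection of $Q$ for $[0,s]$.

If $N$ has dimension $r$ and orthonormal basis $u_1,\dots,u_r$, then the matrices $u_au_b'-u_bu_a'$, $a<b$, are an orthonormal basis of $\{A\in\mathcal A:AN^\perp=0\}$. The projection $\Pi$ onto this space consequently satisfies

$$\tau(\Pi)=(r-1)P_N. \tag{10}$$

*Part (a).* Replacing $X$ by $OX$, with $O$ orthogonal, leaves the $\lambda_i$ unchanged and replaces $A_i$ by $OA_iO'$. It therefore replaces $T_s$ by $OT_sO'$ and $\Phi$ by $O\Phi O'$. The transformation $Y\mapsto CY+b$ replaces $X$ by $OX$ with $O=(CV_1C')^{-1/2}CV_1^{1/2}$, which is orthogonal. Substitution in (6) proves equivariance.

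The integrand in (5) lies between 0 and $I$. By (10) with $N=\Re^p$, it vanishes for $s\ge\lambda_d$. So $0\le\Phi\le e^{-1}I$ by lemma 1.

*Part (b).* Mark the quantities that belong to a second operator $\tilde Q$ with a tilde, and use Frobenius norms. The map $M\mapsto M_+$ is the metric projection onto a closed convex cone, so it is 1-Lipschitz. It therefore suffices to bound $\int\|\Pi_s-\tilde\Pi_s\|\,ds$. We have

$$\|\Pi_s-\tilde\Pi_s\|\le\sum_{i,j}|\langle A_i,(\Pi_s-\tilde\Pi_s)\tilde A_j\rangle|=\sum_{i,j}|1(\lambda_i\le s)-1(\tilde\lambda_j\le s)|\,|\langle A_i,\tilde A_j\rangle|.$$

The integral of the right-hand side over $s\ge0$ is

$$\sum_{i,j}|\lambda_i-\tilde\lambda_j|\,|\langle A_i,\tilde A_j\rangle|=\sum_{i,j}|\langle A_i,(Q-\tilde Q)\tilde A_j\rangle|\le d\,\|Q-\tilde Q\|.$$

*Part (c).* Let $r=\dim N\ge2$. Every rotation that fixes $N^\perp$ pointwise is the exponential of an element of the null space of $Q$. By lemma 1 it preserves $F_X$, and so it commutes with $T_s$. The Haar average of these rotations is $P_{N^\perp}$, because $r\ge2$. Hence $T_s$ is block diagonal with respect to $N^\perp\oplus N$.

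By (10), $T_s\ge T_0=(r-1)P_N\ge P_N$ for every $s\ge0$. The block of $I-T_s$ on $N$ is therefore non-positive definite, and $(I-T_s)_+$ vanishes on $N$. This proves that $\Phi N=0$.

For $0\le s<\lambda_*$ we have $T_s=T_0$, so that $(I-T_s)_+=P_{N^\perp}$. The integrand is non-negative definite for all $s$, which gives $\Phi\ge\lambda_*P_{N^\perp}$. If $Q$ is non-singular, then $T_s=0$ for $s<\lambda_*$, and $\Phi\ge\lambda_*I$.

### A.3. Two auxiliary lemmas

We need to know that a symmetry of a mixture permutes its centres. For specified families of elliptical distributions this follows from identifiability results such as those of Holzmann *et al.* (2006). The radial distributions here are unrestricted, so we include a direct argument. Its first step is classical.

*Lemma 3.* Let $a_1,\dots,a_n$ be algebraic functions that are analytic on a real interval and whose pairwise differences are non-constant. Then $e^{a_1},\dots,e^{a_n}$ are linearly independent over $\mathbb C$.

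*Proof.* Call the variable $v$. The field $\mathbb C(v,a_1,\dots,a_n)$ is closed under differentiation, and it is the function field of a compact Riemann surface. Suppose that there is a linear relation over this field, and take a shortest one. After renumbering and dividing by its first term, it reads

$$1+\sum_{j\ge2}r_je^{a_j-a_1}=0,\qquad r_2\ne0.$$

Differentiation gives a shorter relation, whose coefficients must all vanish. Hence $d(a_2-a_1)=-dr_2/r_2$. The non-constant function $a_2-a_1$ has a pole on the surface, so the left-hand side has a pole of order at least 2. The right-hand side has only simple poles, which is a contradiction. $\square$

*Lemma 4.* A mixture (2) determines its centres, their weights, and $\Gamma$ up to a scalar factor.

*Proof.* Take two representations, with shape matrices $\Gamma$ and $\tilde\Gamma$, and let $c_1,\dots,c_n$ list the distinct centres that occur in either. The characteristic function is

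$$\sum_{j=1}^n\psi_j(t'\Gamma t)e^{it'c_j}=\sum_{j=1}^n\tilde\psi_j(t'\tilde\Gamma t)e^{it'c_j}. \tag{11}$$

Here $\psi_j$ and $\tilde\psi_j$ are continuous on $[0,\infty)$, their values at 0 are the weights of $c_j$, and they vanish identically if $c_j$ is absent from the representation concerned. At least one $\psi_j$ is non-constant, since the $R_j$ are not all degenerate at 0.

Suppose that $\Gamma$ and $\tilde\Gamma$ are not proportional. Restrict $t$ to a plane through the origin on which the linear forms $t'c_j$ are distinct and the two quadratic forms are not proportional. A generic plane has both properties. In suitable co-ordinates on this plane, the $c_j$ become distinct vectors in $\Re^2$, and

$$t'\Gamma t=t_1^2+t_2^2,\qquad t'\tilde\Gamma t=at_1^2+bt_2^2,\qquad0<a<b.$$

For $au<v<bu$, the two forms take the values $u$ and $v$ at

$$t(u,v)=(b-a)^{-1/2}\big(\sqrt{bu-v},\,\sqrt{v-au}\big)'.$$

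Choose distinct $u_0,\dots,u_n$ in an interval about any given positive number. Make the interval so short that the intervals $(au_m,bu_m)$ always have a common open subinterval $J$. For independent variables $t^0,\dots,t^n\in\Re^2$, let $\Delta$ be the determinant of order $n+1$ whose row $m$, $m=0,\dots,n$, is

$$\Big(\sum_j\psi_j(u_m)e^{ic_j't^m},\ e^{ic_1't^m},\ \dots,\ e^{ic_n't^m}\Big).$$

Put $t^m=t(u_m,v)$ with $v\in J$. By (11), the first column is then the linear combination of the other columns with coefficients $\tilde\psi_j(v)$. So $\Delta=0$ for all $v\in J$.

On expansion, $\Delta$ is a linear combination, with constant coefficients, of the functions $\exp(i\sum_mz_m't^m)$, where each $z_m\in\{c_1,\dots,c_n\}$. The $2n+2$ functions $\sqrt{bu_m-v}$ and $\sqrt{v-au_m}$ have distinct finite branch points. Continuation round one of these points changes the sign of just one function, so these functions and the constant 1 are linearly independent. Distinct choices of $(z_0,\dots,z_n)$ thus give exponents with non-constant differences in $v$. By lemma 3, every coefficient in the expansion is 0.

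Consider the coefficient for $(z_0,\dots,z_n)=(c_1,c_1,c_2,\dots,c_n)$. Rows 0 and 1 cannot both use the second column, so one of them must use the first. The coefficient is therefore $\psi_1(u_0)-\psi_1(u_1)$. It follows that $\psi_1$ is locally constant on $(0,\infty)$, and hence constant on $[0,\infty)$. By relabelling, the same is true of every $\psi_j$, which is a contradiction.

We may therefore rescale so that $\tilde\Gamma=\Gamma$. Restrict (11) to a plane on which the forms $t'c_j$ are distinct, with co-ordinates in which $t'\Gamma t=t_1^2+t_2^2$. Fix $u>0$ and apply lemma 3 along the arc $t=(v,\sqrt{u-v^2})'$. This gives $\psi_j(u)=\tilde\psi_j(u)$ for each $j$. Letting $u\to0$ shows that the weights, and so the sets of centres, agree. $\square$

### A.4. Proof of theorem 1

By lemma 2(a), we may take $F$ in canonical form, so that $\mathcal F=S=\Re^q\times\{0\}$. Put $N=S^\perp$. By (3), $X$ is a mixture whose centres

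$$x_j=V_1^{-1/2}(\mu_j-\mu)$$

lie in $S$ and affinely span it. Its distribution is invariant under all orthogonal maps that fix $S$ pointwise. Lemma 1 shows that $QA=0$ whenever $AS=0$.

Conversely, suppose that $QA=0$. Then $e^{sA}X$ has the same distribution as $X$, and it is a mixture with centres $e^{sA}x_j$. By lemma 4, $e^{sA}$ permutes the finite set $\{x_1,\dots,x_k\}$. By continuity in $s$ it fixes each $x_j$. Hence $Ax_j=0$ for all $j$, and $AS=0$. We have shown that the null space of $Q$ is

$$\{A\in\mathcal A:AS=0\}. \tag{12}$$

The roots of the pair are the eigenvalues of $I+\Phi$, and its eigenvectors are those of $\Phi$ multiplied by $V_1^{-1/2}$.

If $1\le q\le p-2$, lemma 2(c) shows that $\Phi$ vanishes on $N$ and has $q$ eigenvalues of size at least $\lambda_*$, whose eigenvectors span $S$. This proves (7). By (3), $V_1^{-1/2}S=S=\mathcal F$, which proves (8).

If $q=0$, then $Q=0$ and $\Phi=0$. If $q\ge p-1$, the space (12) is $\{0\}$, because a skew symmetric matrix cannot have rank 1. Then $\Phi\ge\lambda_*I$ by lemma 2(c).

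### A.5. Proof of theorem 2

For $\theta=(\mu,V)$ and a distribution $\tilde F$, let $Q(\tilde F;\theta)$ be the operator (4) for $V^{-1/2}(Y-\mu)$ with $Y\sim\tilde F$. Each of its entries has the form

$$\iint g_\theta(y,\tilde y)\,d\tilde F(y)\,d\tilde F(\tilde y).$$

In standardized co-ordinates, $g_\theta$ and its first derivatives in $\theta$ are bounded by a polynomial times $\exp\{-(|x|^2+|\tilde x|^2)/2\}$, locally uniformly in $\theta$. Thus $g_\theta$ is bounded and continuous, and it is locally Lipschitz in $\theta$ uniformly in $(y,\tilde y)$.

Write $\theta(F)=(\mu(F),V_1(F))$. By lemma 2(b), whenever $\theta(\tilde F)$ lies in a fixed small neighbourhood of $\theta(F)$,

$$\|V_2(\tilde F)-V_2(F)\|\le c\left[\,\|\theta(\tilde F)-\theta(F)\|+\|Q\{\tilde F;\theta(F)\}-Q\{F;\theta(F)\}\|\,\right]. \tag{13}$$

The last term tends to 0 when $\tilde F\to F$ weakly, which proves the assertion on continuity.

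For the empirical distribution, the last term in (13) is the error of a $V$-statistic with a bounded kernel, and so is $O_P(n^{-1/2})$. For $\tilde F=(1-\varepsilon)F+\varepsilon H$ it is $O(\varepsilon)$, uniformly in $H$. By the facts in Section 2.1, the term that involves $\theta$ has the same orders in these two cases. In addition, $\tilde F\in\mathcal D_\nu$ with probability tending to 1 in the first case, and for all small $\varepsilon$ in the second.

These orders carry over to the symmetric matrix $V_1^{-1/2}V_2V_1^{-1/2}$, and by Weyl's inequality to its eigenvalues. Together with (7) and the conditions on $c_n$, this gives $\Pr(\hat q=q)\to1$. The first $q$ eigenvalues are separated from the others by at least $\lambda_*$. Their spectral projection is therefore a locally Lipschitz function of the matrix (Davis and Kahan, 1970). Multiplying its range by $V_1^{-1/2}$ preserves the orders and completes the proof of (a) and (b).

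### A.6. Proof of theorem 3

*Step 1: a special mixture.* Put $a=1/(4p)$, and let $b$ be a smooth spherical density that is supported in the ball of radius $a/2$. For $0<\delta<1$ define the density

$$f_0(x)=(1-\delta)c_0(1-|x|^2)_+^{p+2}+\delta\,2^{1-p}\sum_{z\in\{-a,a\}^{p-1}\times\{0\}}b(x-z),$$

where $c_0$ is a normalizing constant. Its distribution $F_0$ belongs to $\mathcal M$ and is in canonical form.

Write $x=(x_1,y)$ with $y\in\Re^{p-1}$. Since $f_0$ is even in $x_1$, we have $f_0(x)=g(x_1^2,y)$ with

$$g(s,y)=(1-\delta)c_0(1-s-|y|^2)_+^{p+2}+\delta\beta(s,y),\qquad s\ge0.$$

The function $\beta$ vanishes for $s<a^2/4$ and for $s+|y|^2\ge1/4$, and it is smooth. Applying $(-\partial/\partial s)^{p+1}$ to the first term of $g$ gives

$$(1-\delta)c_0(p+2)!\,(1-s-|y|^2)_+.$$

For $\delta\le1/2$ this is bounded away from 0 on the support of $\beta$. We can therefore fix $\delta>0$ so small that

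$$\omega=(-\partial/\partial s)^{p+1}g/p!\ge0$$

everywhere. The function $\omega$ vanishes for $s+|y|^2\ge1$, and Taylor's formula gives

$$f_0(x_1,y)=\int_0^1(r-x_1^2)_+^p\,\omega(r,y)\,dr. \tag{14}$$

Let $Z=(Z_1,Z_{(2)})\in\Re\times\Re^{p-1}$ have the spherical density proportional to $(1-|z|^2)_+^{(p+1)/2}$. Then $Z_1$ has density $c_1(1-z_1^2)_+^p$ for a constant $c_1$, and $r^{1/2}Z_1$ has density $c_1r^{-p-1/2}(r-x_1^2)_+^p$. By (14), $c_1^{-1}r^{p+1/2}\omega(r,y)$ is a probability density on $(0,1)\times\Re^{p-1}$. If $(\xi,\eta)$ has this density and is independent of $Z$, then

$$(\xi^{1/2}Z_1,\eta)\sim F_0.$$

*Step 2: approximation by mixtures with noise direction $e_1$.* For $0<\varepsilon\le1$, let $F^\varepsilon$ be the law of

$$(\xi^{1/2}Z_1,\ \eta+\varepsilon\xi^{1/2}Z_{(2)}).$$

Conditionally on $(\xi,Z)$, the vector $\eta$ has a density. Continuity of translation in $L^1$ and dominated convergence show that $F^\varepsilon\to F_0$ in total variation as $\varepsilon\to0$.

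Conditionally on $(\xi,\eta)=(r,y)$, the law $F^\varepsilon$ is elliptical, with centre $(0,y)$ and shape matrix $\mathrm{diag}(1,\varepsilon^2,\dots,\varepsilon^2)$. For $r>0$ this conditional law has a density and depends continuously on $(r,y)$ in total variation. Replace $(\xi,\eta)$ by finitely valued functions of $(\xi,\eta)$ that converge to it almost surely, keeping $0<\xi\le1$ and $|\eta|\le1$. This approximates $F^\varepsilon$ in total variation by mixtures whose centres lie in the hyperplane $x_1=0$. Adding $p$ components of arbitrarily small weight, if necessary, makes the centres affinely span that hyperplane.

We obtain a sequence $F_n\in\mathcal M$, carried by one bounded set, such that $F_n\to F_0$ in total variation and each $F_n$ has noise space $\mathrm{span}\{e_1\}$.

*Step 3: the position of the noise root.* Suppose that $(V_1,V_2)$ satisfies condition 2 and resolves every member of $\mathcal M$. Normalize both functionals to have determinant 1.

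The law $F_0$ is invariant under all sign changes and under permutations of the first $p-1$ co-ordinates. Hence

$$V_i(F_0)=\mathrm{diag}(a_i,\dots,a_i,b_i),\qquad i=1,2.$$

Since $F_0$ is resolved, $a_2/a_1\ne b_2/b_1$. After interchanging $V_1$ and $V_2$ if necessary, we have

$$a_2/a_1>b_2/b_1. \tag{15}$$

Let $F\in\mathcal M$ be in canonical form. Each distribution $(1-t)F_0+tF$, $0\le t\le1$, is also a member of $\mathcal M$ in canonical form. By (3) and condition 2, its smallest signal root minus its noise root is a continuous function of $t$. This function never vanishes, and it is positive at $t=0$ by (15). It is therefore positive at $t=1$. By affine equivariance, the noise root is the smallest root at every member of $\mathcal M$.

The smallest root is the minimum of $h'V_2h/h'V_1h$ over $h\ne0$. At $F_n$ it is attained at $e_1$, so

$$\frac{e_1'V_2(F_n)e_1}{e_1'V_1(F_n)e_1}\le\frac{e_p'V_2(F_n)e_p}{e_p'V_1(F_n)e_p}.$$

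By condition 2, the limit of this inequality is $a_2/a_1\le b_2/b_1$. This contradicts (15).

### A.7. Proof of theorem 4

Give the set of all distributions on $\Re^p$ the Prohorov metric $\pi$, which metrizes weak convergence and is invariant under orthogonal maps. Let $\mathcal G$ be the set of mixtures with at most $K$ groups. Let $\mathcal Z$ be the set of distributions that are carried by a union of at most $K$ affine hyperplanes.

The sets $\mathcal G$ and $\mathcal Z$ are disjoint, because a component with $\Pr(R_j>0)>0$ is not carried by finitely many hyperplanes. The set $\mathcal Z$ is closed. Indeed, along a subsequence each of the $K$ hyperplanes either converges or leaves every bounded set, and the portmanteau theorem shows that a weak limit is carried by the limiting hyperplanes.

For $F\in\mathcal G$, put

$$D(F)=\sum_{j,l}\alpha_j\alpha_l\,\frac{(\mu_j-\mu_l)(\mu_j-\mu_l)'}{1+|\mu_j-\mu_l|^2}.$$

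This matrix is well defined by lemma 4. It is non-negative definite, has norm at most 1 and has range $S$.

We claim that if $F_n\in\mathcal G$ and $F_n\to F\notin\mathcal Z$, then $F\in\mathcal G$ and $D(F_n)\to D(F)$. It suffices to show that every subsequence has a further subsequence along which this holds. We may thus assume that the number of groups is constant, that $\alpha_{jn}\to\alpha_j$, and that the shape matrices $\Gamma_n$, normalized to have trace 1, converge to some $\Gamma$.

Fix $j$ with $\alpha_j>0$. The $j$th components of the $F_n$ are bounded by $F_n/\alpha_{jn}$, so they form a tight family. Their centres $\mu_{jn}$ are bounded, since a ball with probability greater than $1/2$ contains any centre of symmetry. Consequently the variables $R_{jn}|\Gamma_n^{1/2}U|$ are tight. If $u_n$ is a leading unit eigenvector of $\Gamma_n$, then

$$|\Gamma_n^{1/2}U|\ge p^{-1/2}|u_n'U|.$$

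The right-hand side is almost surely positive, is independent of $R_{jn}$ and has a distribution that does not depend on $n$. Hence the $R_{jn}$ are tight.

Along a further subsequence, $\mu_{jn}\to\mu_j$ and $R_{jn}\to R_j$ in distribution for all such $j$. Therefore

$$F=\sum_{j:\,\alpha_j>0}\alpha_j\,\mathcal L(\mu_j+R_j\Gamma^{1/2}U).$$

If $\Gamma$ were singular, or if all these $R_j$ were degenerate at 0, then $F$ would belong to $\mathcal Z$. So $F\in\mathcal G$. The function $z\mapsto zz'/(1+|z|^2)$ is bounded and continuous and vanishes at 0. Neither vanishing weights nor merging centres can therefore disturb the convergence $D(F_n)\to D(F)$. This proves the claim.

It follows that $\mathcal G\cup\mathcal Z$ is closed. It also follows that the function

$$\Psi_0(F)=\begin{cases}\pi(F,\mathcal Z)\,D(F),&F\in\mathcal G,\\0,&F\in\mathcal Z,\end{cases}$$

is bounded and continuous on this set. Tietze's theorem, applied to each entry, extends $\Psi_0$ to a bounded continuous function $\Psi_1$ on all distributions, with symmetric matrices as values. Define

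$$\Psi(F_X)=\int O'\{\Psi_1(F_{OX})\}_+\,O\,dO,$$

where $dO$ is Haar probability measure on the orthogonal group. Then $\Psi$ is non-negative definite, is weakly continuous by dominated convergence, and satisfies $\Psi(F_{OX})=O\Psi(F_X)O'$. It agrees with $\Psi_0$ on $\mathcal G$, where $\Psi_0$ is already equivariant and non-negative definite.

With $X=V_1^{-1/2}(Y-\mu)$, set

$$V_2^K=V_1^{1/2}\{I+\Psi(F_X)\}V_1^{1/2}.$$

This is a scatter functional by the argument for lemma 2(a). It is weakly continuous because $(\mu,V_1)$, and hence $F\mapsto F_X$, is weakly continuous.

Let $F\in\mathcal G\cap\mathcal D$ be in canonical form. By (3), $F_X\in\mathcal G$ has centres that affinely span $\Re^q\times\{0\}$. Since $\pi(F_X,\mathcal Z)>0$, this space is the range of $\Psi(F_X)$. Exactly $q$ roots therefore exceed 1, and the others equal 1. By (3) again, the eigenvectors of the first $q$ roots span $\Re^q\times\{0\}=\mathcal F$.

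## References

Alashwali, F. and Kent, J. T. (2016) The use of a common location measure in the invariant coordinate selection and projection pursuit. *J. Multiv. Anal.*, **152**, 145–161.

Archimbaud, A., Nordhausen, K. and Ruiz-Gazen, A. (2018) ICS for multivariate outlier detection with application to quality control. *Computnl Statist. Data Anal.*, **128**, 184–199.

Becquart, C., Archimbaud, A., Ruiz-Gazen, A., Prilć, L. and Nordhausen, K. (2026) Invariant coordinate selection and Fisher discriminant subspace beyond the case of two groups. *J. Multiv. Anal.*, **211**, article 105521.

Blanchard, G., Kawanabe, M., Sugiyama, M., Spokoiny, V. and Müller, K.-R. (2006) In search of non-Gaussian components of a high-dimensional distribution. *J. Mach. Learn. Res.*, **7**, 247–282.

Brubaker, S. C. and Vempala, S. S. (2008) Isotropic PCA and affine-invariant clustering. *Preprint* arXiv:0804.3575.

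Cahill, J., Mixon, D. G. and Parshall, H. (2020) Lie PCA: density estimation for symmetric manifolds. *Preprint* arXiv:2008.04278.

Caussinus, H. and Ruiz-Gazen, A. (1993) Projection pursuit and generalized principal component analysis. In *New Directions in Statistical Data Analysis and Robustness* (eds S. Morgenthaler, E. Ronchetti and W. A. Stahel), pp. 35–46. Basel: Birkhäuser.

Davis, C. and Kahan, W. M. (1970) The rotation of eigenvectors by a perturbation, III. *SIAM J. Numer. Anal.*, **7**, 1–46.

Dudley, R. M., Sidenko, S. and Wang, Z. (2009) Differentiability of $t$-functionals of location and scatter. *Ann. Statist.*, **37**, 939–960. (Longer version with proofs: arXiv:0801.3052.)

Henze, N., Hlávka, Z. and Meintanis, S. G. (2014) Testing for spherical symmetry via the empirical characteristic function. *Statistics*, **48**, 1282–1296.

Holzmann, H., Munk, A. and Gneiting, T. (2006) Identifiability of finite mixtures of elliptical distributions. *Scand. J. Statist.*, **33**, 753–763.

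Hui, G. and Lindsay, B. G. (2010) Projection pursuit via white noise matrices. *Sankhyā* B, **72**, 123–153.

Kent, J. T. and Tyler, D. E. (1991) Redescending M-estimates of multivariate location and scatter. *Ann. Statist.*, **19**, 2102–2119.

Lindsay, B. G. and Yao, W. (2012) Fisher information matrix: a tool for dimension reduction, projection pursuit, independent component analysis, and more. *Can. J. Statist.*, **40**, 712–730.

Otto, S. E., Zolman, N., Kutz, J. N. and Brunton, S. L. (2023) A unified framework to enforce, discover, and promote symmetry in machine learning. *Preprint* arXiv:2311.00212.

Peña, D., Prieto, F. J. and Viladomat, J. (2010) Eigenvectors of a kurtosis matrix as interesting directions to reveal cluster structure. *J. Multiv. Anal.*, **101**, 1995–2007.

Radojičić, U., Nordhausen, K. and Virta, J. (2021) Large-sample properties of unsupervised estimation of the linear discriminant using projection pursuit. *Electron. J. Statist.*, **15**, 6677–6739.

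Tyler, D. E., Critchley, F., Dümbgen, L. and Oja, H. (2009) Invariant co-ordinate selection (with discussion). *J. R. Statist. Soc.* B, **71**, 549–592.
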